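# Greedy Bounds for Knapsack Problems with Setups: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Michel, Perrot and Vanderbeck extended Dantzig's greedy bound to multiple-class knapsack problems with setups, in which item weights are multiples of a class weight. Their theorem assumes a ratio condition that allows some negative fixed costs. Its proof passes through a reformulation, an exchange argument and an earlier theorem for the problem without setups. We give a direct proof from one identity and one price per class. It treats the binary and integer models together, under slightly weaker hypotheses. The printed statement needs three corrections, each justified by an example. In particular, its greedy solution belongs to the relaxation without variable upper bounds on individual items. We also show that a second greedy procedure solves the relaxation with or without those bounds, and needs no ratio condition.

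**Keywords:** Knapsack problem, setup, linear relaxation, greedy algorithm, Lagrangian multiplier.

&nbsp;

An instance of the Multiple-class Integer Knapsack problem with Setups (MIKS) has a capacity $W>0$ and $N$ items, partitioned into non-empty classes $K_1,\dots,K_n$. Class $i$ has a fixed cost $f_i\in\mathbb R$, a setup weight $s_i\ge0$, a class weight $w_i\ge 0$ and bounds $0\le a_i\le b_i$. Item $k\in K_i$ has a profit $p_k\in\mathbb R$, a multiplicity $m_k>0$, a weight $m_kw_i$ and an upper bound $u_k>0$. Throughout, $b_i>0$ and $w_i+s_i>0$, so that the ratios below are defined. Given item levels $x$ and setup levels $y$, the multiplicity, profit and capacity consumption of class $i$ are

$$M_i=\sum_{k\in K_i}m_kx_k,\qquad P_i=\sum_{k\in K_i}p_kx_k-f_iy_i,\qquad C_i=w_iM_i+s_iy_i .$$

We study the linear program

$$\text{[LP]}\qquad \max\ \sum_i P_i\quad\text{s.t.}\quad \sum_i C_i\le W, \tag{1}$$

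$$a_iy_i\le M_i\le b_iy_i,\quad 0\le y_i\le1\qquad\text{for } i=1,\dots,n, \tag{2}$$

$$0\le x_k\le u_k\qquad\text{for } k=1,\dots,N. \tag{3}$$

We write LP⁺ for the program obtained by adding the variable upper bounds

$$x_k\le u_ky_i\qquad\text{for all } i \text{ and } k\in K_i. \tag{4}$$

The two programs have the same integer solutions, which are the solutions of MIKS. The binary model, MBKS, has $u_k=1$ for all $k$. None of our arguments requires integer data.

Spreading the setup of class $i$ over $b_i$ units of multiplicity gives each item $k\in K_i$ an adjusted weight and a ratio,

$$d_k=m_k\Big(w_i+\frac{s_i}{b_i}\Big),\qquad \rho_k=\frac{p_k-f_im_k/b_i}{d_k}. \tag{5}$$

The main theorem of Michel, Perrot and Vanderbeck [7] is their Proposition 3, which their Proposition 4 carries over to MIKS. It states that, under a ratio condition, the relaxation is solved by taking items in order of non-increasing $\rho_k$. We prove it for LP under the following hypothesis.

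**Assumption 1** *(**restrictive**) Each class $i$ satisfies at least one of the following:*

*(a) $f_i\ge0$;*

*(b) $a_i=b_i$;*

*(c) $\sum_{k\in K_i}m_ku_k\ge b_i$, and $p_ks_i+f_im_kw_i\ge0$ for all $k\in K_i$.*

The hypotheses of [7] imply (b) or (c). Their ratio condition (Assumption 8) is

$$\frac{p_ka_i/m_k-f_i}{w_ia_i+s_i}\le\frac{p_kb_i/m_k-f_i}{w_ib_i+s_i}\qquad\text{for all } i \text{ and } k\in K_i,$$

which reads $(b_i-a_i)(p_ks_i+f_im_kw_i)\ge0$ once denominators are cleared. Their statement also requires a critical item in each class, which means that $\sum_{k\in K_i}m_ku_k>b_i$.

The greedy bound goes back to Dantzig [2]. Vanderbeck [9] extended it to class bounds without setups. With upper class bounds only, that problem becomes a linear program over a polymatroid after scaling, so it is also covered by the greedy theorem of Edmonds [3]. For the setup knapsack problem without class bounds, combinatorial solutions of the relaxations were given by Akinc [1] and by Furini, Monaci and Traversi [5].

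The only earlier proof that we know for the present model is that of [7], which has four stages. It analyses the extreme solutions of a class, reformulates the problem in three families of new variables, and removes two of the families by an exchange argument. It then invokes the theorem of [9] for the optimality of the greedy solution.

The proof in Section 1.1 replaces all four stages. It stays in the original variables and quotes no result, not even LP duality. The optimality theorem of [9] is its special case $f_i=s_i=0$. Certifying a solution by multipliers is classical (Everett [4]), as is reading the multipliers off the greedy thresholds [3], and we claim no novelty for the argument in the absence of setups. What we add is that setups require only one more step: checking the sign of $f_i+\theta_is_i$, where $\theta_i$ is the threshold of class $i$.

Section 1.2 recovers the closed formulas of [7] and explains the corrections they need. Section 2 gives a greedy algorithm for both LP and LP⁺ without Assumption 1. The existence of a greedy algorithm, as asserted in Proposition 4 of [7], is thus established for either meaning of "LP relaxation".

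## 1 The multiple-class knapsack with setups

### 1.1 Greedy solution of the relaxation

Index the items so that $\rho_1\ge\dots\ge\rho_N$, breaking ties arbitrarily. Start from $x=0$, $y=0$, and treat the items with $\rho_k\ge0$ in this order. For item $k\in K_i$, use the current values of $M_i$ and $C_1,\dots,C_n$ to set

$$x_k=\min\Big\{u_k,\ \frac{b_i-M_i}{m_k},\ \frac{W-\sum_hC_h}{d_k}\Big\}, \tag{6}$$

and then update $y_i$ to $M_i/b_i$. This step consumes a capacity $d_kx_k$. Stop as soon as the knapsack is full, or when no item of non-negative ratio remains.

The result $(x^*,y^*)$ is feasible for LP. Starred quantities refer to this solution, and class $i$ is called *full* if $M_i^*=b_i$.

**Proposition 1** *Under Assumption 1, the greedy solution $(x^*,y^*)$ is optimal for LP.*

**Proof:** Let $\lambda$ be the ratio of the item that fills the knapsack, or $0$ if the knapsack is not filled. Let $\theta_i$ be the ratio of the item that fills class $i$, or $\lambda$ if the class is not filled. Then $\theta_i\ge\lambda\ge0$ and, for $k\in K_i$,

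$$x_k^*=u_k\ \text{ if }\rho_k>\theta_i,\qquad x_k^*=0\ \text{ if }\rho_k<\theta_i. \tag{7}$$

Indeed, an item of the first kind is treated and fills neither its class nor the knapsack. An item of the second kind is either not treated or finds its class already full.

Let $(x,y)$ be any feasible solution. Expanding with (5) gives the identity

$$P_i-\theta_iC_i=\sum_{k\in K_i}(\rho_k-\theta_i)\,d_kx_k\;-\;(f_i+\theta_is_i)\Big(y_i-\frac{M_i}{b_i}\Big). \tag{8}$$

By (3) and (7), the sum is largest at $x^*$. The product that is subtracted vanishes at $(x^*,y^*)$, and we claim that it is non-negative at $(x,y)$. Its second factor is non-negative by (2), which settles case (a). That factor is zero in case (b). In case (c), some $k\in K_i$ has $\rho_k\le\theta_i$: take the item that fills the class or, if the class is not full, an item with $x_k^*<u_k$. Then

$$f_i+\theta_is_i\ \ge\ f_i+\rho_ks_i\ =\ \frac{p_ks_i+f_im_kw_i}{d_k}\ \ge\ 0 .$$

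This proves the claim, so $P_i-\theta_iC_i\le P_i^*-\theta_iC_i^*$ for every class. Therefore

$$\sum_i(P_i-P_i^*)\ \le\ \sum_i\theta_i(C_i-C_i^*)\ \le\ \lambda\sum_i(C_i-C_i^*)\ \le\ 0 .$$

The second inequality holds because $\theta_i>\lambda$ only if class $i$ is full, and then $C_i^*=w_ib_i+s_i\ge C_i$. The third holds because $\lambda>0$ only if $\sum_iC_i^*=W$. ∎

Proposition 1 also contains the greedy bound for the continuous knapsack problem with setups [7, Observation 4]. Take one item per class, with $m_k=1$, $u_k=b_i$ and $a_i=0$. The ratio is then $(p_kb_i-f_i)/(w_ib_i+s_i)$, and the hypothesis of that observation is (c).

### 1.2 Characterization by critical items

In [7], the greedy solution is written in closed form. This subsection compares the two descriptions and is not needed for the proof above.

Suppose, as in [7], that each class has a critical item $c_i\in K_i$, defined by

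$$\sum_{k\in K_i,\,k<c_i}m_ku_k\ \le\ b_i\ <\sum_{k\in K_i,\,k\le c_i}m_ku_k .$$

If all items were treated and the knapsack capacity were ignored, rule (6) would give the items of class $i$ the levels

$$\bar x_k=u_k\ \ (k<c_i),\qquad \bar x_{c_i}=\frac1{m_{c_i}}\Big(b_i-\sum_{k\in K_i,\,k<c_i}m_ku_k\Big),\qquad \bar x_k=0\ \ (k>c_i).$$

Put $W(l)=\sum_{k<l}d_k\bar x_k$. This is the quantity in equation (39) of [7]. The formulas of [7] fill the knapsack exactly, so they presuppose that $W\le W(N+1)$. Their global critical item is then the largest $c\le N$ with $W(c)\le W$. Since $W(c)\le W\le W(c+1)$, the capacity term of (6) has no effect before item $c$ and attains the minimum at $c$. This gives the following description.

**Observation 1** *Suppose that each class has a critical item and that $W\le W(N+1)$. Then $(x^*,y^*)$ is the solution*

$$x_k=\bar x_k\ \ (k<c),\qquad x_c=\frac{W-W(c)}{d_c},\qquad x_k=0\ \ (k>c),\qquad y_i=\frac{M_i}{b_i}, \tag{9}$$

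*provided that (9) gives no positive level to an item of negative ratio.*

For $u_k=1$, these are formulas (41)–(46) of [7], with their formula (47) corrected. In all, three corrections to the printed statement are necessary. To see this, take $W=3$ and a class of three items with

$$p=(3,1,1),\quad m_k=u_k=1,\quad w=1,\quad s=2,\quad f=0,\quad a=0,\quad b=2 .$$

This instance and its two variants below satisfy the hypotheses of [7].

(i) *The relaxation must be LP rather than LP⁺.* The model in [7] lists constraints (4), but the reformulation used there drops them. In the example, the printed solution is $x=(1,\frac12,0)$, $y=\frac34$. It has value $\frac72$ and violates (4). Under (4), the profit $\sum_kx_k+2x_1$ is at most $\sum_kx_k+2y\le3$.

(ii) *Every class needs $y_i=M_i/b_i$.* Formula (47) sets $y_i=0$ for a class that is not full and does not contain $c$. With two copies of the above class, the best item of one copy has level $1$ and the best item of the other is critical. The first copy then has $M_i=1$ and $y_i=0$, contrary to (2).

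(iii) *The knapsack must not be filled at all costs.* The procedure has to stop when the items of non-negative ratio are exhausted. With one class and $f=3$, the printed solution is again $x=(1,\frac12,0)$, $y=\frac34$, now of value $\frac54$. The solution $x=(1,0,0)$, $y=\frac12$ has value $\frac32$.

## 2 Extensions to variable upper bounds and unrestricted fixed costs

We now drop Assumption 1 and consider LP and LP⁺ together. The ordering (5) no longer suffices. However, each class can be represented by a short list of solutions, to which we apply the envelope method for the multiple-choice knapsack problem [6, 8, 10].

Fix a class $i$. Let $X_i$ be the polytope defined in the variables of this class by (2) and (3), together with (4) in the case of LP⁺. Sort the items of the class by non-increasing $p_k/m_k$. For $0\le M\le\sum_{k\in K_i}m_ku_k$, let $\xi(M)$ be the vector that takes items in this order, each up to its bound, until the multiplicity is $M$.

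Let $B_i$ consist of $0$, $a_i$, $b_i$ and the partial sums of the $m_ku_k$ in this order, keeping only the values that do not exceed $\min\{b_i,\sum_{k\in K_i}m_ku_k\}$. Put $\bar y(M)=\min\{1,M/a_i\}$ if $a_i>0$, and $\bar y(M)=1$ if $a_i=0$. Define a subset $S_i$ of $X_i$ by

$$\begin{aligned}
S_i&=\{(\xi(M),y):\ M\in B_i,\ y\in\{M/b_i,\ \bar y(M)\}\}&&\text{for LP},\\
S_i&=\{(0,0)\}\cup\{(\xi(M),1):\ M\in B_i,\ M\ge a_i\}&&\text{for LP}^+ .
\end{aligned}$$

In both cases, $S_i$ contains $(0,0)$ and has $O(|K_i|)$ elements.

**Observation 2** *For every $\lambda\in\mathbb R$, the maximum of $P_i-\lambda C_i$ over $X_i$ is attained in $S_i$.*

**Proof:** First, $\xi(M)$ has the largest profit among the vectors $x$ of multiplicity $M$ that satisfy (3). This is trivial for $M=0$. Otherwise, let $r$ be the value of $p_k/m_k$ for the last item used by $\xi=\xi(M)$. Then

$$\sum_kp_k(x_k-\xi_k)=\sum_k(p_k-rm_k)(x_k-\xi_k)\le0,$$

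because no term of the second sum is positive. We now move an arbitrary $(x,y)\in X_i$ into $S_i$ without decreasing $P_i-\lambda C_i$.

For LP, replace $x$ by the vector $\xi(M)$ of the same multiplicity. Then move $y$ to the better end of its feasible interval $[M/b_i,\bar y(M)]$. For either end, the objective is an affine function of $M$ between consecutive elements of $B_i$. So $M$ can be moved into $B_i$.

For LP⁺, $y=0$ forces $x=0$. If $y>0$, then $(x,y)$ lies on the segment from $(0,0)$ to $(x/y,1)$, and both ends belong to $X_i$. Move to the better end. If it is the second, replace its item vector by the $\xi(M)$ of the same multiplicity $M\ge a_i$. Then move $M$ to an adjacent element of $B_i$ as before. This preserves $M\ge a_i$, because $a_i\in B_i$. ∎

For each class, plot the points $(C_i,P_i)$ of $S_i$ and take their upper concave envelope. It is a polygonal line that starts at $C_i=0$, has decreasing slopes, and has its vertices among these points.

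The greedy procedure starts each class at its first vertex. It then treats the edges of positive slope, over all classes, in order of non-increasing slope. To treat an edge, it moves the class along the segment joining the two corresponding solutions of $S_i$. It stops when the knapsack is full, possibly within an edge, or when no such edge remains. The result $(\hat x,\hat y)$ is feasible because each $X_i$ is convex.

**Proposition 2** *Without Assumption 1, this greedy procedure solves each of LP and LP⁺ in $O(N\log N)$ arithmetic operations and comparisons.*

**Proof:** Let $\lambda$ be the slope of the edge that fills the knapsack, or $0$ if the knapsack is not filled. Each class has traversed all its edges of slope greater than $\lambda$, and no part of an edge of slope less than $\lambda$. Its final position therefore maximizes $P_i-\lambda C_i$ on the envelope. It does so over $S_i$, whose points lie on or below the envelope, and hence over $X_i$ by Observation 2. Thus every feasible solution satisfies

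$$\sum_i(P_i-\hat P_i)\ \le\ \lambda\sum_i(C_i-\hat C_i)\ \le\ 0,$$

since $\lambda>0$ only if $\sum_i\hat C_i=W$.

After sorting, the $O(N)$ plotted points are obtained from partial sums. Computing the envelopes and sorting their edges takes $O(N\log N)$ operations. Item vectors are needed only for the final position of each class, and are built in $O(N)$ operations in total. ∎

## 3 Conclusion

With the corrections of Section 1.2, the greedy theorem of Michel, Perrot and Vanderbeck follows from identity (8), evaluated at the ratio where each class stops receiving items. The argument is the same for the binary, integer and continuous models. It also shows that the ratio condition serves a single purpose: at that price, raising a setup above $M_i/b_i$ must bring no gain. When the condition fails, or when variable upper bounds are kept, the relaxation is still solved greedily, using the edges of one concave envelope per class in place of the items.
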